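\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ve}{\varepsilon}

\title{Inference of Entropies of Sources with Long Memory:\\
  When Do Coincidences Help?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Counting coincidences promises to measure the entropy of $K$
  alternatives with about $\sqrt K$ samples. We determine when this
  promise can be kept for words emitted by a stationary source in
  which the letters more than $k$ steps back carry at most of order
  $k^{-\gamma}$ nats about the next one. We find the order of the
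  minimax error for the block entropies and, for $\gamma\ne1$, the
  exact asymptotic minimax error for the entropy rate. There is a
  transition at $\gamma=1$, where the predictive information ceases to
  be bounded. For $\gamma>1$ the square root law is exact, and each
  further order of coincidences reduces the error by a definite power
  of the word length. For $\gamma<1$ no estimator improves on
  empirical frequencies, even in the leading constant, and
  $K^{1-o(1)}$ samples are required.
\end{abstract}

\section{Introduction}
\label{intro}

The entropy of a text or of a spike train is usually measured by
cutting it into words of $\ell$ letters, called $\ell$--grams, and
recording how often each one occurs. The words must be longer than the
correlations one wants to account for. But the number $K$ of typical
words grows exponentially with $\ell$, and empirical frequencies are
adequate only if the number of samples, $N$, grows at least as fast
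\cite{ow,debowski}. Words begin to repeat much earlier, at
$N\sim\sqrt K$. Ma \cite{ma} used such coincidences to measure
entropies in statistical physics. Nemenman \cite{nem} showed that their
number controls the NSB estimator \cite{nsb} when the cardinality is
huge or unknown, and gave the $\ell$--grams of English as the
motivating example. If this {\em square root law} could be trusted,
the same data would reach correlations twice as long.

For arbitrary distributions it cannot be trusted. Coincidences do
measure R\'enyi entropies of integer order \cite{aost,skorski}, but the
Shannon entropy needs of order $K/\ln K$ samples \cite{vv,wy,jvhw}, and
there is a similar barrier for Markov chains with many states
\cite{han}. However, $\ell$--grams are not arbitrary, since distant
letters interact only weakly. The literature on such sources has
mostly analyzed particular estimators. There are limit theorems and
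concentration bounds for empirical entropies under exponentially
decaying memory \cite{ggg,cm}, and concentration bounds for more
general chains \cite{sf}. These do not say what the best estimator can
achieve, a question described as largely open in Ref.~\cite{jvhw}.
Moreover, for language the memory is believed to decay as a power law
\cite{hilberg}, and power laws are what separate the complexity classes
of Bialek, Nemenman, and Tishby \cite{bnt}.

We will answer the question for power law memory. The square root law
turns out to be optimal on one side of the boundary between finite and
infinite predictive information, and to fail completely on the other.
Our estimator counts coincidences with weights learned from short
words. It uses the standard device of expanding a functional around a
preliminary estimate \cite{bm}. The lower bounds rest on priors with
matching moments, as in Refs.~\cite{lns,vv,wy}. The main new
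construction, in Sec.~\ref{infinite}, shows that a source with long
memory can hide essentially {\em all} of its long range information
from coincidences of any fixed order.

\section{Summary of the problem and the results}
\label{summary}

A source is a stationary process $\mu$ on a finite alphabet $\cA$,
which contains the letters $0$ and $1$. It emits the letter $a$ after
the infinite past $x$ with probability $g(a|x)$. Let $S_j$ be the
entropy of its $j$--grams, in nats. The differences $h_j=S_{j+1}-S_j$
decrease to the entropy rate $h$. We write $D$ for the
Kullback--Leibler divergence and consider the class $\cC$ of all sources
with the following properties.
\begin{enumerate}
\item[(i)] $g(a|x)\ge g_0>0$ for all $a$ and $x$.
\item[(ii)] The entropy of $g(\cdot|x)$ is at most $H$ for all $x$.
\item[(iii)] For each word $w$ of length $k\ge0$ there is a
  distribution $q_w$ such that, for all pasts $x$ ending in $w$,
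  \[
    D\big(g(\cdot|x)\,\|\,q_w\big)\le\ve_k\equiv\ve_0(k+1)^{-\gamma}.
  \]
\end{enumerate}
Here $\ve_0,\gamma>0$ and $0<H\le\ln|\cA|$. We take $g_0$ small enough
that some distribution of entropy $H$ has all its probabilities above
$g_0$. For $H=\ln|\cA|$ condition (ii) is void. In general it makes
$K=e^{H\ell}$ the effective cardinality of the $\ell$--grams, however
large the alphabet is.

The data are $N$ independent $\ell$--grams, where $\ell\to\infty$ and
$N=K^{\alpha+o(1)}$ for a fixed $\alpha>0$. We study the minimax errors
of the entropy curve and of the entropy rate,
\begin{equation}
  R=\inf_{\widehat S}\sup_{\mu\in\cC}\max_{j\le\ell}
  \E|\widehat S_j-S_j|\,,\qquad
  R_h=\inf_{\widehat h}\sup_{\mu\in\cC}\E|\widehat h-h|\,.
\end{equation}
The natural unit for $R$ is
\begin{equation}
  \lambda=\ell\,\ve_\ell\asymp\ell^{1-\gamma}.
\end{equation}
This is the order of the predictive information, $\sum_k(h_k-h)$, that
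lags comparable to $\ell$ may contribute. Constants $c,C>0$ may depend
on the class and on fixed auxiliary parameters, but not on $N$ or on
the source.

\begin{theorem}
  \label{thm1}
  If $\gamma\le1$, then $R\asymp\lambda$ for every $\alpha<1$. If
  $\gamma>1$ and $1-\frac1m<\alpha<1-\frac1{m+1}$ for an integer
  $m\ge1$, then
  \begin{equation}
    R\asymp\lambda^{(m+1)/2}.
  \end{equation}
  For $\alpha>1$ and any $\gamma$, $R\le N^{-c}$.
\end{theorem}

The integer $m$ is the largest multiplicity with which $N$ draws from
$K$ equally likely bins coincide. Thus each order of coincidences is
worth a factor $\sqrt\lambda$, which is a gain only if $\lambda\to0$.
To leading order we can also give the constants.

\begin{theorem}
  \label{thm2}
  Let $\gamma\ne1$, and define the horizon
  \begin{equation}
    L_*=\frac{2\ln N}{H}\ \ \mbox{for }\gamma>1\,,\qquad
    L_*=\frac{\ln N}{H}\ \ \mbox{for }\gamma<1\,.
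  \end{equation}
  Then $R=\frac12(\ell-L_*)_+\,\ve_{L_*}+o(\lambda)$. If $\ell\ge L_*$,
  then also $R_h=\left(\frac12+o(1)\right)\ve_{L_*}$.
\end{theorem}

In terms of the sample size, suppose that we want $h$ to a small
accuracy $\Delta$. Let $K_\Delta=e^{Hk}$, where $\ve_k=2\Delta$, be the
number of contexts that matter at this accuracy. With sufficiently long
words, the number of samples needed is $K_\Delta^{1/2+o(1)}$ for
$\gamma>1$, but $K_\Delta^{1+o(1)}$ for $\gamma<1$. Hilberg's law for
English \cite{hilberg} corresponds to $\gamma=1/2$.

\begin{theorem}
  \label{thm3}
  Suppose that the data are instead a single text of $N$ letters. Then
  all lower bounds in Theorems~\ref{thm1} and \ref{thm2} remain valid,
  and for $\gamma>1$ so do all upper bounds. In particular, for
  $\gamma>1$,
  \begin{equation}
    R_h=\left(\frac{\ve_0}2+o(1)\right)
    \left(\frac{H}{2\ln N}\right)^{\gamma}.
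  \end{equation}
\end{theorem}

We will need three simple facts. The distribution $\mu(\cdot|w)$ is the
average of $g(\cdot|x)$ over the pasts ending in $w$, and it minimizes
their average divergence. By (iii), its entropy therefore exceeds their
average entropy by at most $\ve_{|w|}$, so that
\begin{equation}
  0\le h_k-h\le\ve_k\,.
  \label{hk}
\end{equation}
Next, Pinsker's inequality and (i) give
\begin{equation}
  g(a|x)/g(a|x')=1+O(\sqrt{\ve_k})\quad
  \mbox{if $x$ and $x'$ share their last $k$ letters.}
  \label{var}
\end{equation}
Finally, $-\ln\mu(X_1\dots X_j)$ is a sum of bounded terms, and the
conditional mean of the $t$--th one is at most $H+\ve_{t-1}$. By Azuma's
inequality, for $j\le L=O(\ln N)$ and any fixed $\delta>0$,
\begin{equation}
  \mu\left\{w\in\cA^j:\ \mu(w)<e^{-HL}N^{-\delta}\right\}\le N^{-c}.
  \label{typical}
\end{equation}

\section{Calculation of the entropy from coincidences}
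\label{upper}

In this section we prove the upper bounds. To cover a single text as
well, we assume only that the sampled words $Y_1,Y_2,\dots$ satisfy
\begin{equation}
  \Pr(Y_t=y\,|\,Y_1,\dots,Y_{t-1})=\mu(y)\left(1+O(N^{-c})\right),
  \label{almost}
\end{equation}
and that, for a $\delta>0$ as small as we like, they form a fixed
number of consecutive groups of $n\ge N^{1-\delta}$ words each. Let
$\hat\mu_i$ be the empirical distribution of the first $j$ letters in
group $i$, and write $\mu f=\sum_w\mu(w)f(w)$. Subtracting conditional
means leaves a martingale. Hence, for any $f$ determined by the earlier
groups,
\begin{equation}
  \E|\hat\mu_if-\mu f|\le CN^{-c}\,\E\,\mu|f|
  +C\left(\E\,\mu f^2/n\right)^{1/2}.
  \label{avg}
\end{equation}
For the same reason, the conditional mean of $\hat\mu_i(w)^2$ given the
earlier groups is at most $C[\mu(w)^2+\mu(w)/n]$.

\begin{lemma}
  \label{lemup}
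  Fix $\eta>0$, and let $L\le\ell$ with $L\asymp\ln N$. Every $S_j$
  with $j\le L$ can be estimated with mean absolute error at most
  \begin{enumerate}
  \item[(a)] $N^{-c}$, if $HL\le(1-\eta)\ln N$;
  \item[(b)] $C\lambda^{(m+1)/2}$, if $\gamma>1$ and
    $(m-1)HL\le(m-\eta)\ln N$.
  \end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\tilde\mu=\max(\hat\mu_1,g_0^{\,j})$, and estimate $S_j$ by
$-\hat\mu_2\ln\tilde\mu$. Since $\mu(w)\ge g_0^{\,j}$, we have
\[
  |\ln(\tilde\mu/\mu)|\le C\ln N\,\min(1,|\hat\mu_1/\mu-1|)\,.
\]
Take $\delta=\eta/4$. By Eq.~(\ref{typical}), all words outside a set
of mass $N^{-c}$ have $n\mu(w)\ge N^{2\delta}$. For them
Eq.~(\ref{avg}) gives $\E|\hat\mu_1(w)/\mu(w)-1|\le N^{-c}$. One more
use of Eq.~(\ref{avg}), with $f=\ln\tilde\mu$, finishes the proof.

(b) Take $\delta=\eta/(4m)$ and $k=\lfloor c_1\ln N\rfloor<L$. If $c_1$
is small enough, Eq.~(\ref{avg}) and a union bound show that, with
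probability $1-N^{-c}$, group $0$ gives the probabilities of all words
of length at most $k+1$ to relative accuracy $N^{-c}$. We condition on
this event. Its complement is harmless, because we clip the final
estimate to $[0,j\ln|\cA|]$. Let $\nu$ be the law in which each letter
is drawn with its empirical probability given the preceding $k$ letters,
or given all preceding letters if there are fewer.

Put $r(w)=\mu(w)/\nu(w)$, and let $r_t$ be this ratio for the first $t$
letters. Under $\nu$ we have $r_t=r_{t-1}(1+\xi_t)$, where the $\xi_t$
are martingale differences. By Eq.~(\ref{var}) and $k\asymp\ell$, they
satisfy $|\xi_t|\le C\sqrt{\ve_\ell}$. Thus $r=N^{\pm o(1)}$ uniformly,
and $\E_\nu r_t^{m+1}\le(1+C\ve_\ell)^t\le C$, since $\lambda\to0$. The
inequalities of Burkholder and Minkowski then give, in $L^{m+1}(\nu)$,
\begin{equation}
  \|r-1\|^2\le C\sum_{t\le j}\|r_{t-1}\xi_t\|^2\le C\lambda\,.
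  \label{burk}
\end{equation}

With $\varphi(r)=r\ln r-r+1$, the entropy is exactly
\begin{equation}
  S_j=-\mu\ln\nu-\sum_w\nu(w)\,\varphi(r(w))\,.
\end{equation}
Let $\varphi_m(r)=\sum_{i=0}^ma_ir^i$ be the Taylor polynomial of
$\varphi$ of degree $m$ at $r=1$. Then
$|\varphi(r)-\varphi_m(r)|\le C|r-1|^{m+1}$ for all $r\ge0$. Put
$\nu_0=e^{-HL}N^{-2\delta}$ and $\cW=\{w:\nu(w)\ge\nu_0\}$. Our
estimator is
\begin{equation}
  \widehat S_j=-\hat\mu_1\ln\nu-\sum_{i=0}^ma_i\sum_{w\in\cW}
  \frac{\hat\mu_1(w)\cdots\hat\mu_i(w)}{\nu(w)^{i-1}}\,.
  \label{est}
\end{equation}
Its $i$--th term counts $i$--fold coincidences, with weights that remove
the nonuniformity already visible in short words.

Suppose first that every $\hat\mu_i$ in Eq.~(\ref{est}) is replaced by
$\mu$. The words in $\cW$ then contribute an error of at most
$C\lambda^{(m+1)/2}$, by Eq.~(\ref{burk}). The other words contribute
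$N^{-c}$, by Eq.~(\ref{typical}) and $r=N^{\pm o(1)}$.

It remains to bound the cost of the replacement. For the first term it
is $N^{-c}$, by Eq.~(\ref{avg}). In the $i$--th coincidence term we
replace $\hat\mu_i,\hat\mu_{i-1},\dots,\hat\mu_1$ in this order. The
step that replaces $\hat\mu_t$ is Eq.~(\ref{avg}) with
$f=\one_\cW\,r^{i-t}\prod_{1\le s<t}(\hat\mu_s/\nu)$, for which
\[
  \E\,\mu|f|\le N^{o(1)},\qquad
  \E\,\mu f^2\le N^{o(1)}\left(1+\frac1{n\nu_0}\right)^{m-1}.
\]
Since $n^m\nu_0^{m-1}\ge N^{\eta/4}$, each step costs $N^{-c}$, which is
negligible compared with any power of $\lambda$.
\end{proof}

Beyond the length $L$ we extrapolate. Let
$L_1=\lfloor(1-\eta)L\rfloor$ and $\bar h=(S_L-S_{L_1})/(L-L_1)$. By
Eq.~(\ref{hk}) and the monotonicity of $h_j$, the rate $h$ and all $h_j$
with $j\ge L$ lie in $[\bar h-\ve_{L_1},\bar h]$. So we set
\begin{equation}
  \widehat h=\frac{\widehat S_L-\widehat S_{L_1}}{L-L_1}
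  -\frac{\ve_{L_1}}2\,,\qquad
  \widehat S_j=\widehat S_L+(j-L)\,\widehat h\quad(j>L)\,.
\end{equation}
If the errors in Lemma~\ref{lemup} are $o(\lambda)$, this gives
\begin{equation}
  R_h\le\tfrac12\ve_{L_1}+o(\ve_\ell)\,,\qquad
  R\le\tfrac12(\ell-L)\,\ve_{L_1}+o(\lambda)\,.
  \label{extrap}
\end{equation}

All upper bounds now follow. Part (a) and Eq.~(\ref{extrap}) give
$R=O(\lambda)$ for every $\gamma$ and $\alpha$. The remaining bounds of
Theorem~\ref{thm1} are Lemma~\ref{lemup} with $L=\ell$. For
Theorem~\ref{thm2}, take $L=\min(\ell,\lfloor(1-\eta)L_*\rfloor)$. Use
part (a) if $\gamma<1$, and part (b) with $m=2$ if $\gamma>1$, when
$\lambda^{3/2}=o(\lambda)$. Then let $\eta\to0$.

For Theorem~\ref{thm3} we must extract words satisfying
Eq.~(\ref{almost}) from one text when $\gamma>1$. We use a block
coupling in the manner of Refs.~\cite{jop,gt}. Let $P_x$ be the law of
the future after the past $x$. If $x$ and $x'$ share their last $k$
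letters, the chain rule and Eq.~(\ref{var}) give
\[
  D(P_x\|P_{x'})\le C\sum_{i\ge k}\ve_i\le C(k+1)^{1-\gamma}.
\]
By the Bretagnolle--Huber and Pinsker inequalities, the total variation
distance is then at most $\min\{1-c,\,C(k+1)^{-(\gamma-1)/2}\}$.

Starting from any two pasts, couple successive blocks of lengths
$1,2,4,\dots$ maximally. After any block in which the copies differ,
begin a new attempt from length $1$. Each attempt lasts forever with
probability at least $c$. The probability that it fails after more than
$t$ letters is at most $Ct^{-(\gamma-1)/2}$. Considering the first
$\ln^2G$ attempts, we see that the copies agree from time $G/2$ on,
except with probability $G^{-c}$.

Take $G=\lceil N^{\delta/2}\rceil$. If the copies agree from time $G/2$
to time $G$, their probabilities of next emitting a given $\ell$--gram
$y$ have the ratio $1+O(\ell\sqrt{\ve_{G/2}})$. In any case,
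Eq.~(\ref{var}) bounds both probabilities by $N^{o(1)}\mu(y)$. Averaging
the second past over $\mu$ shows that $\ell$--grams separated by gaps of
length $G$ satisfy Eq.~(\ref{almost}). The text contains enough of them
to fill the groups.

\section{Can one do better?}
\label{lower}

To show that one cannot, we build random sources out of short {\em
episodes}. The law of an episode is selected by the long word that
precedes it, its {\em address}. If no address occurs more than $m$
times, the data can reveal only $m$ moments of the prior on these laws.

Fix $m\ge1$ and a small $\eta>0$. Fix a distribution $p$ on $\cA$ with
all probabilities above $g_0$ and with entropy $H_p\in(H-\eta,H)$. We
also write $p$ for its product measures. Let $L\asymp\ln N$ satisfy
\begin{equation}
  m(H_p-C_0\eta)L\ge(m+1+\eta)\ln N\,,\qquad C_0=2-\ln g_0\,,
  \label{Lcond}
\end{equation}
and put $L'=\lceil(1+2\eta)L\rceil$ and $\ve=\ve_{L'}$. Episodes have
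length $T\le\eta L$, where $T\to\infty$. They are started by a {\em
marker} $u=0\cdots01$. Two markers cannot overlap. By choosing the length
of $u$, we can tune $Tp(u)$ to any fixed positive value within a factor
$1/g_0$, and then $|u|=O(\ln L)$.

An {\em episode law} is a distribution $Q$ on $\cA^T$ with
$D(Q(\cdot|y_1^t)\|p)\le\ve$ for all prefixes $y_1^t$, $0\le t<T$. Let
$\tau(y)$ be the position at which the first marker in $y$ is completed,
or $T$ if there is none. The entropy deficit of an episode is
\begin{equation}
  \cD(Q)=\sum_{t<T}\E_{y\sim Q}
  \left[\one_{\tau>t}\,D\big(Q(\cdot|y_1^t)\|p\big)\right]
  =\E_{y\sim p}\,\varphi\!\left(\frac{Q(y_1^\tau)}{p(y_1^\tau)}\right),
  \label{deficit}
\end{equation}
where the second form follows from the chain rule.

\begin{lemma}
  \label{lemembed}
  Let $\pi_0$ and $\pi_1$ be priors on episode laws such that
  \begin{equation}
    \E_0Q=\E_1Q=p\,,\qquad \E_0Q^{\otimes m}=\E_1Q^{\otimes m}.
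    \label{match}
  \end{equation}
  For large $N$ there are two priors on Markov chains of order $L'$ in
  $\cC$ with the following properties. The two laws of the data are
  $o(1)$ apart in total variation, in either sampling scheme. Under the
  $i$--th prior, with probability $1-o(1)$,
  \begin{equation}
    h=H_p-d_i+O(N^{-c})\,,\qquad S_1\le H_p+O(N^{-c})\,.
    \label{hd}
  \end{equation}
  Here $d_i=\omega\,\E_i\cD(Q)$ lies in $[0,\ve]$, and
  $\omega=(1-o(1))\,p(u)$ does not depend on $i$.
\end{lemma}

\begin{proof}
Call $w\in\cA^L$ {\em good} if $p(w)\le e^{-(H_p-\eta)L}$ and no proper
prefix of $w$ longer than $\eta L$ is also its suffix. A prefix of
length $j$ is a suffix with probability at most $(\max p)^j$. Together
with the law of large numbers, this shows that good words have total
probability $1-o(1)$ under $p$. Draw $Q_w\sim\pi_i$ independently for
all good $w$.

The source is defined as follows. Suppose that the most recent marker
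was followed by $t<T$ letters $y_1^t$, and that it was immediately
preceded by a good word $w$. Then the next letter has the law
$Q_w(\cdot|y_1^t)$. In all other cases it has the law $p$. This is a
Markov chain of order $L'$, and its transition probabilities are
$p(a)(1+O(\sqrt\ve))$. Hence (i) and (ii) hold for large $N$. Condition
(iii) holds with $q_w=p$ for $k\le L'$, and trivially for $k>L'$.

Given any past, the law of the next $L'$ letters is at least
$(1-C\sqrt\ve)^{L'}p=N^{-o(1)}p$. So a run that starts from the empty
past, and applies the above rule to the letters generated so far, is
within $N^{-3}$ of stationarity after $B=N^{o(1)}$ letters. We may
therefore generate the data by such runs, one after another, using
$N'=N^{1+o(1)}$ letters in all.

Two occurrences of a good word $w$ overlap in at most $\eta L$ letters.
Given everything up to the end of one occurrence, the probability of
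another one at a specified later place is thus at most
\[
  e^{o(L)}g_0^{-\eta L}p(w)\le\varrho\equiv e^{-(H_p-C_0\eta)L}.
\]
The probability that some good word occurs $m+1$ times is then at most
$N'(N'\varrho)^m$, which tends to zero by Eq.~(\ref{Lcond}).

Following the representation of chains used in Ref.~\cite{han}, attach
to each good $w$ a stack of independent draws from $Q_w$. The $j$--th
episode with address $w$ reads the $j$--th draw up to the time $\tau$.
By Eq.~(\ref{match}), the first $m$ entries of all stacks have the same
joint law under both priors. With probability $1-o(1)$ no other entries
are read. This proves the claim about the data.

To find the entropy, consider at the end of a run the bounded variable
\[
  F=-\ln p(X_{B+1})-D\big(g(\cdot|X_1^B)\,\|\,p\big)\,.
\]
Its mean given the source is $h+O(N^{-3})$. Compare our process with one
in which every episode draws a fresh $Q$ from $\pi_i$. In the fresh
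process the letters are independent with law $p$, because $\E_iQ=p$. An
episode starts at a given place with probability
$\omega=p(u)\,p(\mbox{good})$. Summing over the age of the current
episode and using Eq.~(\ref{deficit}), we get $\E F=H_p-d_i$. Here $d_i$
is the mean of the divergence in $F$, so it lies in $[0,\ve]$.

Two runs of the same random source can be coupled to two independent
fresh runs until an address is used twice. This happens with
probability $O(B^2\varrho)=O(N^{-c})$. Hence the conditional mean of $F$
given the source has mean $H_p-d_i+O(N^{-c})$ and variance $O(N^{-c})$.
Chebyshev's inequality gives the first part of Eq.~(\ref{hd}). The
second part follows in the same way from $S_1\le-\mu\ln p$.
\end{proof}

If a quantity takes values at least $\Delta$ apart under two such
priors, with probability $1-o(1)$, then the triangle inequality bounds
its minimax error from below by $(\frac12-o(1))\Delta$. It remains to
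find priors for which $|d_1-d_0|$ is large.

For Theorem~\ref{thm1}, let $\alpha<m/(m+1)$. For small $\eta$ we can
satisfy Eq.~(\ref{Lcond}) with $L'\le(1-\eta)\ell$. Let $\kappa$ be a
large constant, and choose
\[
  T=\lfloor\min(\eta L,1/\ve)\rfloor\,,\qquad
  g_0/\kappa\le Tp(u)\le1/\kappa\,,\qquad
  \sigma=\kappa^{-2}\sqrt{T\ve}\,.
\]
Let $Z(y)$ be the number of zeros in $y$ multiplied by $\kappa/\sqrt T$,
and let $\Theta$ be a uniformly random phase. For
$s\in\{0,\dots,m+1\}$ define
\begin{equation}
  f=\cos(Z+\Theta)+\cos2(Z+\Theta)\,,\qquad
  Q(y)=p(y)\left[1+s\sigma\left(f(y)-\E_pf\right)\right].
\end{equation}
The martingale $f_t=\E_p[f|y_1^t]-\E_pf$ is bounded by $4$, and its
increments are at most $3\kappa/\sqrt T$. So the conditional
probabilities of $Q$ are $p(a)(1+O(m\sqrt\ve/\kappa))$, and $Q$ is an
episode law if $\kappa$ is large. Averaging over $\Theta$ gives
$\E Q=p$.

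Let $s$ be binomial with parameters $m+1$ and $1/2$, conditioned to be
even under $\pi_0$ and odd under $\pi_1$. The difference of the two
expectations is $\pm2^{-m}$ times the $(m+1)$--th finite difference in
$s$. It annihilates $Q^{\otimes m}$, so Eq.~(\ref{match}) holds. Now
apply it to $\E_\Theta\E_p\,\varphi(1+s\sigma f_\tau)$. By the mean
value theorem for finite differences, for some $s_*\in[0,m+1]$,
\begin{equation}
  |\E_1\cD-\E_0\cD|=\frac{(m-1)!}{2^m}\,\sigma^{m+1}
  \left|\E_\Theta\E_p\frac{f_\tau^{m+1}}{(1+s_*\sigma f_\tau)^m}\right|.
\end{equation}
We have $\sigma\le\kappa^{-2}$, and $\tau=T$ except with probability
$1/\kappa$. By the central limit theorem,
$|\E_pf|\le2e^{-c\kappa^2}+o(1)$ uniformly in $\Theta$. So the last
expectation is within $C/\kappa$ of
\[
  \frac1{2\pi}\int_0^{2\pi}(\cos x+\cos2x)^{m+1}\,dx\,.
\]
This integral is positive, because zero can be written as a sum of $m+1$
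numbers from $\{\pm1,\pm2\}$. For large $\kappa$ we conclude that
\begin{equation}
  \ell\,|d_1-d_0|\asymp\frac\ell T\,(T\ve)^{(m+1)/2}
  \asymp\min\left(\lambda,\lambda^{(m+1)/2}\right).
\end{equation}
For a chain of order $L'$ we have $S_\ell-S_{L'}=(\ell-L')h$. Hence
$R\ge c\min(\lambda,\lambda^{(m+1)/2})$, which completes the proof of
Theorem~\ref{thm1}.

\section{Infinite predictive information}
\label{infinite}

The last construction hides only a small fraction of the available
information. For Theorem~\ref{thm2} we have to hide nearly all of it,
that is, to reach $d_1-d_0\approx\ve$. Below, the constants in $O(\eta)$
depend only on the class.

Take $T=\lfloor\eta L\rfloor$ and $1/\eta\le Tp(u)\le1/(g_0\eta)$. Split
an episode into a {\em head} of $T_0=o(T)$ letters and a {\em tail}. We
will choose a set $\cE$ of heads with $p(\cE)\to1$. Fix a function $\chi$
on $\cA$ with $\E_p\chi=0$ and $\E_p\chi^2=1$, and put
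$\theta^2=2(1-\eta)\ve$. The two laws $p(1\pm\theta\chi)$ have divergence
$(1-\eta+o(1))\ve$ from $p$.

Each episode law has its tails either off or on. If they are {\em off},
the letters of the tail are independent with law $p$. If they are {\em
on}, the $t$--th letter after a head $y\in\cE$ has the law
$p(1+\theta\zeta_{y,t}\chi)$, where the $\zeta_{y,t}$ are independent
uniform signs. Heads outside $\cE$ are always followed by letters with
law $p$.

For $m=1$ we use an empty head, with the tails off under $\pi_0$ and on
under $\pi_1$. This satisfies Eq.~(\ref{match}), and it is all that is
needed for $\gamma>1$. For $m\ge2$, two samples that share a head would
expose the signs. The remedy is to give the heads, on rare occasions, a
very uneven distribution. Such episode laws produce a large share of the
coincidences while contributing little to the mean entropy. There is
room for them when $T\ve\to\infty$.

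\begin{lemma}
  \label{lemhide}
  Let $\gamma<1$ and $m\ge2$. For large $N$ there are priors of the
  above form that satisfy Eq.~(\ref{match}) and
  \[
    \pi_1(\mathrm{on})-\pi_0(\mathrm{on})\ge1-\eta\,.
  \]
  The random distribution of the head has the same law under both
  priors. Its mean is $p$, also conditionally on the tails being on or
  off, and it is independent of the signs $\zeta_{y,t}$.
\end{lemma}

\begin{proof}
Since $T\ve\to\infty$, we can choose an even $t_0=o(T)$ with
$t_0\ve\to\infty$. The head consists of $m-1$ {\em stages} of $t_0$
letters each. Cut a stage $y$ into consecutive pairs of letters. As in
von Neumann's procedure for making a fair coin \cite{vn}, put
$\psi_k(y)=1$ or $-1$ if the $k$--th of the pairs that read $01$ or $10$
is $01$ or $10$, respectively. Put $\psi_k(y)=0$ if there are fewer than
$k$ such pairs. Let $n_0=\lfloor p(0)p(1)t_0/2\rfloor$, and call a stage
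{\em full} if $\psi_{n_0}(y)\ne0$. We take for $\cE$ the heads in which
all stages are full. By the law of large numbers, $p(\cE)\to1$.

Let $z$ be a large constant. For a {\em level} $i\in\{0,\dots,m-1\}$ and
independent uniform signs $\zeta'_k$, define the stage distribution
\begin{equation}
  q(y)=p(y)\prod_{k=1}^{n_0}\left(1+v_i\,\zeta'_k\,\psi_k(y)\right),
  \qquad v_i=\sqrt{iz/n_0}\,.
\end{equation}
It is normalized, because $01$ and $10$ are equally likely under $p$. Its
conditional probabilities are $p(a)(1+O(v_i))$, and $v_i=o(\sqrt\ve)$, so
they are allowed in an episode law. Averaging over the signs gives
$\E q=p$. For every full stage $y$ it also gives
\begin{equation}
  \E\,q(y)^j=p(y)^jM_{ji}\,,\qquad
  M_{ji}=\left[\frac{(1+v_i)^j+(1-v_i)^j}2\right]^{n_0}
  \longrightarrow x_j^{\,i}\,,
\end{equation}
where $x_j=e^{j(j-1)z/2}$. The limit is an invertible Vandermonde matrix
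for $1\le j\le m$. So for large $N$ there are numbers $c_i$ with
\begin{equation}
  \sum_ic_i=1\,,\qquad\sum_ic_iM_{ji}=0\quad(j=2,\dots,m)\,.
  \label{kill}
\end{equation}
They converge to the coefficients of the polynomial
$\prod_{j=2}^m(x_j-x)/(x_j-1)$. These alternate in sign, so
$\sum_i|c_i|\to\prod_{j=2}^m(x_j+1)/(x_j-1)$. We can therefore write
$c=(1+\beta)\rho_+-\beta\rho_-$, where $\rho_\pm$ are probability
distributions on the levels, and $\beta>0$ is as small as we like if $z$
is large.

Now let $s\in[0,1]$. To every prefix after which a stage begins, assign
independently a stage distribution, with its level drawn from
$(1-s)\rho_++s\rho_-$ and with fresh signs. This defines a random
distribution of the head with mean $p$. Fix $m$ words
$y^{(1)},\dots,y^{(m)}\in\cA^T$. Let $W_{\rm on}(s)$ and $W_{\rm off}(s)$
be the expectations of $\prod_kQ(y^{(k)})$ with the tails on and off.
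Each is a product of a tail factor, which does not depend on $s$, and
of one factor affine in $s$ for every prefix visited at the beginning of
a stage. So both are polynomials of degree at most $d=m(m-1)$. We claim
that
\begin{equation}
  W_{\rm on}(-\beta)=W_{\rm off}(-\beta)\,.
  \label{key}
\end{equation}

If no two of the words share a head in $\cE$, then each sign
$\zeta_{y,t}$ enters at most once and averages out. The two polynomials
are then identical. Otherwise, let $y\in\cE$ be a shared head, and let
$j_r$ be the number of words that agree with it through the first $r$
stages. Then
\[
  m=j_0\ge j_1\ge\dots\ge j_{m-1}\ge2\,.
\]
These are $m$ integers with only $m-1$ possible values, so
$j_{r-1}=j_r=j$ for some $r$. All $j$ words that reach the $r$--th stage
of $y$ thus pass through it together, and this stage is full. At
$s=-\beta$ the levels have the weights $c_i$, so the factor of this
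stage is proportional to $\sum_ic_iM_{ji}$. By Eq.~(\ref{kill}), both
sides of Eq.~(\ref{key}) vanish. This proves the claim.

The value $s=-\beta$ does not define a prior, but it can be reached by
extrapolation. Lagrange's formula gives weights $b_l$ such that
$W(-\beta)=\sum_{l=0}^db_lW(l/d)$ for all polynomials $W$ of degree at
most $d$. We have $\sum_lb_l=1$. The sum $\Lambda=\sum_l|b_l|$ is
continuous in $\beta$ and equals $1$ at $\beta=0$. Choose $z$ so large
that $1/\Lambda\ge1-\eta$.

Under both priors, pick $l$ with probability $|b_l|/\Lambda$, and draw
the distribution of the head with $s=l/d$. Under $\pi_1$ turn the tails
on if $b_l>0$ and off otherwise. Under $\pi_0$ do the opposite. Then
$\pi_1(\mathrm{on})-\pi_0(\mathrm{on})=1/\Lambda$, and
\[
  (\E_1-\E_0)\prod_kQ(y^{(k)})
  =\frac1\Lambda\sum_lb_l\left[W_{\rm on}(l/d)-W_{\rm off}(l/d)\right]=0
\]
by Eq.~(\ref{key}). Finally, $\E Q=p$ conditionally on $l$, whether the
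tails are on or off.
\end{proof}

We can now finish the proof of Theorem~\ref{thm2}. Take $m=1$ if
$\gamma>1$, and $m=\lceil1/\eta\rceil$ if $\gamma<1$. With the smallest
$L$ allowed by Eq.~(\ref{Lcond}), we have $L'=(1+O(\eta))L_*$ in both
cases. In the sum in Eq.~(\ref{deficit}), the terms from the head have
the same mean under both priors. The terms from the tail vanish unless
it is on and the head is in $\cE$. Each sign $\zeta_{y,t}$ is independent
of the probability of the letters before it, whose mean is given by $p$.
Therefore
\begin{equation}
  d_1-d_0\ge(1-O(\eta))\,\ve\,p(u)\,
  \E_p\left[(\tau-T_0)_+\one_\cE\right]
  =(1-O(\eta))\,\ve\,p(u)\,\E_p\tau-o(\ve)\,.
\end{equation}

The product $p(u)\E_p\tau=\sum_{t<T}p(u)\Pr_p(\tau>t)$ is the probability
that, among independent letters, some marker ends at one of $T$ given
consecutive positions. The number of such markers has mean
$Tp(u)\ge1/\eta$. Its variance does not exceed its mean, since markers
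cannot overlap. So this probability is at least $1-\eta$. As
$d_0,d_1\in[0,\ve]$, we obtain
\begin{equation}
  d_1=(1-O(\eta))\,\ve\,,\qquad d_0=O(\eta)\,\ve\,.
\end{equation}

By Lemma~\ref{lemembed}, $R_h\ge(\frac12-O(\eta))\ve_{L'}$. For the block
entropy with $\ell>L'$, use $S_\ell\ge\ell h$ under the prior $0$, and
$S_\ell\le L'S_1+(\ell-L')h$ under the prior $1$. By Eq.~(\ref{hd}), the
values of $S_\ell$ are separated by at least
$(\ell-L')\ve-O(\eta)\ell\ve$. Letting $\eta\to0$ gives both lower bounds
of Theorem~\ref{thm2}. Since Lemma~\ref{lemembed} also covers a single
text, Theorem~\ref{thm3} is proved as well.

\section{Conclusion}

We have found when coincidences extend the reach of entropy estimation
for sources with power law memory. The deciding quantity is $\lambda$,
the predictive information allowed at the scale of the words. If it is
small, coincidences double the range of correlations that the data can
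resolve, and nothing does better. If it is large, rare contexts can
imitate the coincidences of the typical ones, and no estimator sees
beyond the horizon of empirical frequencies. The boundary, $\gamma=1$,
is also where the variations in Eq.~(\ref{var}) cease to be square
summable. Square summability guarantees a unique stationary law
\cite{jo}, while summability of any higher power does not \cite{bhs}.

Some questions remain. We have not found the leading constant at
$\gamma=1$, or the order of the error at the steps $\alpha=1-1/m$ for
$\gamma>1$. For a single text with $\gamma\le1$ we have proved only the
lower bounds. The coincidence estimator relies on transition
probabilities that are bounded below, and on memory that decays
uniformly over the pasts. The lower bounds, on the other hand, hold for
any larger class, such as the one defined by Eq.~(\ref{hk}) alone. In
particular, Hilberg's law cannot by itself justify estimating the
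entropy of English from $\sqrt K$ samples.

\end{document}
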